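\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Testing the manifold hypothesis with the graph Laplacian]
{Testing the manifold hypothesis with the graph Laplacian: Three points suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many samples are needed to decide whether a dataset is drawn uniformly from a smooth $d$-dimensional manifold of volume $V$ and reach $\tau$, or from an arbitrary distribution that is far from all manifolds of comparable volume and reach. At any fixed accuracy the answer is of order $(V/\tau^d)^{2/3}$, for every $d$ and every ambient dimension, whereas fitting the manifold takes order $V/\tau^d$ samples or more. The optimal test applies the graph Laplacian to linear functions, on a graph in which almost every vertex is isolated. It rests on an inequality, valid for every measure, by which flatness and curvature can be read off from the statistics of triangles.
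\end{abstract}
\keywords{Graph Laplacian, manifold hypothesis, singularities, sample complexity}
\maketitle

\section{Introduction}
Many methods of data analysis assume that a sample $X_1,\dots,X_n\in\R^N$ comes from a distribution on a smooth manifold $\Omega$ of low dimension $d$. This can fail in many ways. Different sheets may cross, the support may have corners or be too strongly curved, or it may be fractal or of higher dimension. It is therefore of interest to test the assumption before using it.

If $\Omega$ has volume $V$ and reach $\tau$, it consists of about $V/\tau^d$ nearly flat patches. To fit $\Omega$ one must visit most of them. Even to see that a single patch is flat, it seems that one needs $d+2$ points in it, since any $d+1$ points lie on a $d$-plane. We show that this intuition is wrong: in every dimension it is enough that a bounded number of patches contain three points.

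\subsection{Motivation}
Andersson and Avelin \cite{AA} proposed to detect singularities by applying the graph Laplacian to linear functions $f(x)=v\cdot x$. They computed the response near intersections and boundaries, and built a test whose null hypothesis is a flat sheet and whose power is proved against two crossing flat sheets. This leaves the question of what the statistic can certify when the manifold is curved and the alternative is arbitrary, and whether some other statistic would need fewer samples.

Our starting point is that the mean square of their statistic is an average over \emph{triples} of points, whatever $d$ is. It can therefore be estimated as soon as the sample contains some close triples, long before the graph is connected. The work lies in proving that such averages force the data onto a manifold.

\subsection{Overview of results}
We take $\tau$ as the unit of length, so that $V$ stands for $V/\tau^d$. The main result is Corollary \ref{cor:main}:
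\begin{quote}
At fixed accuracy, $\Theta(V^{2/3})$ samples are necessary and sufficient to tell the uniform distribution on an unknown manifold from every distribution that is far from manifolds. The constants do not depend on $N$.
\end{quote}
It is assembled from the following results.
\begin{itemize}
\item In Theorem \ref{thm:flat} we bound the distance of an arbitrary measure from being locally flat by a three-point energy built from its graph Laplacian and its degree function.
\item In Theorem \ref{thm:curv} we show that a second three-point average verifies Federer's inequality for the reach, with the exact constant, and we construct a manifold near the data.
\item Theorem \ref{thm:test} turns this into a polynomial-time test that uses only pairwise distances. It also covers Lipschitz densities.
\item Theorem \ref{thm:lower} shows that the exponent $2/3$ cannot be improved, even if the alternative is uniform on a finite union of round spheres.
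\end{itemize}
Finally, in Theorem \ref{thm:noise} we show that for fixed $N$ the exponent survives Gaussian noise of any fixed variance.

\section{Earlier work}
Convergence of the graph Laplacian on smooth manifolds is proved in \cite{BN}, and its behavior at particular singularities is computed in \cite{BQWZ,AA,Pal}. Other approaches to singularities and flatness use local principal components \cite{LON} or simplices with $d+2$ vertices \cite{LW}.

Fefferman, Mitter and Narayanan \cite{FMN} formulated the problem of testing the manifold hypothesis, allowing constant factors of slack in volume and reach. Their test fits a manifold. At fixed accuracy it uses $O(V\log^4V)$ samples, and its running time is exponential in $V$. Linear dependence on $V$ is unavoidable for fitting \cite{NM}, and the guarantees for estimating homology and curvature \cite{NSW,AL} also require a sample that covers the manifold. The null hypothesis of \cite{FMN} is larger than ours, because it does not restrict the density. We assume a uniform density, as in \cite{NSW,AA}, and Theorem \ref{thm:lower}(c) shows that this matters. For the easier task of finding the dimension of a set known to be a manifold, close pairs suffice \cite{GS}.

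Two of our ingredients come from other fields. A linear function is annihilated by the graph Laplacian when local centers of mass do not move. Measures with this property were studied by Mattila \cite{Mat} and Mattila and Preiss \cite{MP}, and related square functions characterize rectifiability \cite{JNT,Vil,CGLT}. The first step in the proof of Theorem \ref{thm:flat} is their idea of differentiating the center of mass at a large scale, see \cite[Lemma 4.2]{JNT}. We measure flatness by a variant of Tolsa's $\alpha$-numbers \cite{Tol}. What we need in addition is a bound with no regularity assumption on the measure and no dependence on $N$.

Secondly, the exponent $2/3$ is known from testing whether a discrete distribution is uniform on an unknown support \cite{BC,DKS}. Condition (T4) of our test and Theorem \ref{thm:lower}(a) are geometric versions of those arguments, and all our lower bounds use moment matching as in \cite{RRSS,Val}. The new point is that the geometry, in any dimension, costs no more than the uniformity.

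\subsection{Main motivating application}
The number of patches typically grows exponentially with $d$, so that datasets with $n\ll V$ are to be expected. When $n$ is of order $V^{2/3}$, a uniform sample contains about $V^{1/3}$ close pairs, a bounded number of close triples and, with probability tending to one, no close quadruple. For $d\ge2$ every small neighborhood in the sample is then fitted exactly by a $d$-plane, so residuals of local fits carry no information. This is the regime in which our test works.

\section{Basic mathematical objects and theory}
We write $B_\rho(x)$ for an open ball and $\pi_T$ for the orthogonal projection onto a subspace $T$. A number is \emph{dyadic} if it is an integer power of $2$. Except in Section \ref{sec:noise} and its proof, no constant depends on $N$.

\subsection{Conditions on manifolds}
Let $N>d\ge1$. A \emph{manifold} is a compact $d$-dimensional $C^2$ submanifold of $\R^N$ without boundary, possibly disconnected. Its \emph{reach} is the largest $\tau$ such that every point at distance less than $\tau$ from it has a unique nearest point on it. Let $\mathcal M(V,\tau)$ be the class of manifolds with volume at most $V$ and reach at least $\tau$. We use three known facts.
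\begin{enumerate}
\item[(F1)] A manifold $\Omega$ has reach at least $\tau$ if and only if $\dist(y-x,T_x\Omega)\le|y-x|^2/(2\tau)$ for all $x,y\in\Omega$ \cite[Theorem 4.18]{Fed}.
\item[(F2)] There is a dyadic $\rho_0=\rho_0(d)\le1/8$ such that, if $\Omega$ has reach at least $1$ and $x\in\Omega$, then inside $B_{5\rho_0}(x)$ the manifold is a graph $\{x+u+g(u)\}$ over $T_x\Omega$, with $g(0)=0$, $\nabla g(0)=0$ and $\Lip(\nabla g)\le C(d)$ \cite[Claim 1]{FMN}.
\item[(F3)] Let $Z\subset B_1(0)\subset\R^d$ be finite, and let $a_u$, $u\in Z$, be affine maps into a Euclidean space with $|a_u(u)|,\|\nabla a_u\|\le A$ and
\[
|a_u(u')-a_{u'}(u')|\le A|u-u'|^2,\qquad \|\nabla a_u-\nabla a_{u'}\|\le A|u-u'|.
\]
Then some smooth $g$ on $\R^d$ with $\|\nabla g\|,\|\nabla^2g\|\le C(d)A$ has first order Taylor polynomial $a_u$ at each $u\in Z$.
\end{enumerate}
The last fact is Whitney's theorem \cite[Chapter VI]{Ste}. Its extension operator is linear and we use operator norms, so the constant does not depend on the target space.

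\subsection{Types of distributions}
For $V,\Lambda\ge1$, let $\mathcal P(V,\Lambda)$ consist of the probability measures with density $p/V$ on a manifold of reach at least $1$, where $0\le p\le\Lambda$ and $\Lip(p)\le\Lambda$. Let $\mathcal U(V,\Lambda)\subset\mathcal P(V,\Lambda)$ consist of the uniform distributions on such manifolds with volume in $[V/\Lambda,V]$.

The alternative $\mathcal A(V,\eps,\eta,C_*)$ consists of \emph{all} Borel probability measures $P$ on $\R^N$ such that
\[
P\{x:\dist(x,\Omega)>\eps\}>\eta\quad\text{for every }\Omega\in\mathcal M(C_*V,1/C_*).
\]
The slack $C_*$ is as in \cite{FMN}. We will also certify a local property that has no slack.

\begin{definition}
A set $G$ is \emph{$\eps$-regular} if there are $d$-dimensional subspaces $T_x$, $x\in G$, such that
\[
\dist(y-x,T_x)\le\tfrac12|y-x|^2+\eps\qquad\text{for all }x,y\in G\text{ with }|x-y|\le\rho_0/4.
\]
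\end{definition}
This is (F1) with $\tau=1$, at short range and up to an error $\eps$. It rules out crossings, corners and excess curvature that are visible at resolution $\eps$.

\subsection{Graph Laplacian}
Fix a smooth, radially nonincreasing probability density $\varphi$ on $\R^d$ that is positive exactly on $B_{1/2}(0)$. Then $k=\varphi*\varphi$ has the form $k(u)=\kappa(|u|^2)$, where $\kappa$ is smooth, nonincreasing and positive exactly on $[0,1)$. On $\R^N$ we use the weights
\[
K_\rho(x,y)=\rho^{-d}\kappa(|x-y|^2/\rho^2).
\]
Here $\rho^2$ plays the role of the bandwidth $t$ of the Gaussian kernel in \cite{AA}. We take a compactly supported kernel because we assume nothing about the growth of the measure.

Given a probability measure $P$ and $V\ge1$, put $\mu=VP$. The \emph{degree function} and the \emph{expected graph Laplacian} are
\[
D_\rho(x)=\int K_\rho(x,y)\dd\mu(y),\qquad L_\rho f(x)=\int K_\rho(x,y)(f(x)-f(y))\dd\mu(y).
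\]
We write $\dot D_\rho=\rho\,\partial_\rho D_\rho$.

\subsection{The class of functions}
For $f(x)=v\cdot x$ we have $L_\rho f=\rho\,v\cdot\ell_\rho$, where
\[
\ell_\rho(x)=\int K_\rho(x,y)\frac{x-y}{\rho}\dd\mu(y).
\]
Thus $\rho^2|\ell_\rho|^2$ is the sum of $(L_\rho f)^2$ over the coordinate functions, and no direction $v$ has to be chosen.

\subsection{A concentration inequality}
Let $j\in\{2,3\}$. A bounded Borel function $\phi$ on $(\R^N)^j$ is \emph{local} if it vanishes unless $|x_i-x_1|\le\rho_0$ for all $i$. For i.i.d.\ samples from $P$, put $S=V^{j-1}\E\phi(X_1,\dots,X_j)$. Let $\widehat S$ be $V^{j-1}$ times the average of $\phi$ over all ordered $j$-tuples of distinct indices up to $n$, so that $\E\widehat S=S$.

\begin{theorem}\label{thm:conc}
Let $c_0,\alpha\in(0,1)$ and $n_0=\lfloor c_0V^{2/3}\rfloor$. Suppose that with probability at least $\alpha$, no three of $X_1,\dots,X_{n_0}$ have diameter at most $4\rho_0$. Then for local $\phi$ and $n\ge3V^{2/3}$,
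\[
\Var\widehat S\le C(c_0,\alpha)\,\|\phi\|_\infty^2\,V^{2/3}/n .
\]
\end{theorem}

\section{Main results}
\subsection*{General structure of results}
The two theorems of this section are deterministic. The first produces approximate tangent planes at a very small scale. The second compares these planes with the data at scale one. All proofs are in the appendices.

\subsection{Flatness}
For a small dyadic $\gamma$ we use three scales $s<r<R$,
\[
s=\gamma^{11},\qquad r=\gamma^{10},\qquad R=\gamma^8 .
\]
Summing over dyadic $\rho\in[s,\rho_0]$, we define the energy density
\begin{equation}\label{eq:W}
W=D_s^2+\sum_\rho\rho^{-3/2}\Big(|\ell_\rho|^2+\dot D_\rho^2+(D_\rho-D_s)^2\Big).
\end{equation}
Each term of $W(x)$ is a double integral against $\mu$, so $\int W\dd P$ is an average over triples. The failure of flatness at $x$ is measured by
\begin{equation}\label{eq:e}
e(x)=\min_T\sup_F\Big|r^{-d}\int F\Big(\frac{y-x}{r}\Big)\dd\mu(y)-D_s(x)\int_TF\Big|,
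\end{equation}
where $T$ ranges over $d$-dimensional subspaces and $F$ over $1$-Lipschitz functions on $\R^N$ that vanish outside $B_{1/2}(0)$. The supremum is continuous in $(x,T)$, so the minimum is attained and $e$ is continuous.

\begin{theorem}\label{thm:flat}
There are $\gamma_0,C>0$, depending only on $d$, such that for dyadic $\gamma\le\gamma_0$ and every finite Borel measure $\mu$ on $\R^N$,
\[
\int e^2\dd\mu\le C\gamma\int W\dd\mu .
\]
\end{theorem}

\subsection{General manifolds}
To check (F1) for a pair $x,z$ we need to know the length of the projection of $w=z-x$ onto the tangent plane at $x$. A single neighbor $y$ of $x$ does not reveal that plane. However, the law of $w\cdot(y-x)$ determines the length in question, and an Abel inversion gives an unbiased estimate of any smooth function of it.

Fix a smooth $H:\R\to[0,1]$ with $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty)$. For a small dyadic $\sigma$ and $|w|\le\rho_0$, define
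\begin{gather*}
\Psi_w(b)=H\Big(\frac{|w|^2-b^2-|w|^4/4}{\sigma^2}\Big),\qquad \psi_w=\prod_{i=0}^d\Big(b\frac{\mathrm d}{\mathrm db}+2i+1\Big)\Psi_w,\\
F_w(\zeta)=c_d\,(1-4|\zeta|^2)_+^{(d+1)/2}\,\psi_w(2w\cdot\zeta).
\end{gather*}

\begin{lemma}\label{lem:abel}
For a suitable $c_d>0$ we have $\Lip(F_w)\le C(d)\sigma^{-2d-4}$ and, for every $d$-dimensional subspace $T$,
\[
\int_TF_w=H\Big(\frac{\dist(w,T)^2-|w|^4/4}{\sigma^2}\Big).
\]
\end{lemma}

From now on $\gamma=\sigma^{6d+12}$, and
\[
J(x)=\iint K_{\rho_0}(x,z)\,r^{-d}F_{z-x}\Big(\frac{y-x}r\Big)\dd\mu(y)\dd\mu(z).
\]

\begin{theorem}\label{thm:curv}
Let $M\ge1$ and $\eta\in(0,1)$. There are $C_*\ge3$ and $\sigma_0>0$, depending only on $d,M,\eta$, with the following property. Let $\sigma\le\sigma_0$, and let $P$ be any Borel probability measure with
\[
\int W\dd P\le M,\qquad\int J\dd P\le3\sigma^{d+1}.
\]
Then there is a $3\sigma$-regular Borel set $G$ with $P(\{D_s\ge1/M\}\setminus G)\le\eta$ that lies within distance $C_*\sigma$ of a manifold in $\mathcal M(C_*V,1/C_*)$.
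\end{theorem}

\section{Hypothesis test for smooth manifolds}
\subsection{Level and power}
Consider the quantities
\[
S_1=\int W\dd P,\qquad S_2=\int J\dd P,\qquad S_3=\int D_s^2\dd P,\qquad S_4=\int D_s\dd P .
\]
Each comes from a continuous local function of the pairwise distances of three points (two for $S_4$), and so has an unbiased estimator $\widehat S_i$. Let $C_1=C_1(d)$ be the constant in \eqref{eq:null} below. The \emph{basic test} rejects if one of the following holds:
\begin{enumerate}
\item[(T1)] three of the first $n_0=\lfloor c_0V^{2/3}\rfloor$ samples have diameter at most $4\rho_0$;
\item[(T2)] $\widehat S_1>C_1\Lambda^2+1$;
\item[(T3)] $\widehat S_2>2\sigma^{d+1}$.
\end{enumerate}
The \emph{full test} also rejects if
\begin{enumerate}
\item[(T4)] $\widehat S_3-2q\widehat S_4+q^2>\sigma$ for every $q\in[1,\Lambda]$.
\end{enumerate}
Both tests need $O(Nn^2)$ operations for the distances and $O(n^3)$ evaluations of explicit functions.

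\begin{theorem}\label{thm:test}
Let $\Lambda\ge1$ and $\eta,\alpha\in(0,1/2)$. There are constants $m=m(d)$, $C_*=C_*(d,\Lambda,\eta)$ and $C=C(d,\Lambda,\eta,\alpha)$ such that for all $N>d$, $V\ge1$ and $\eps\in(0,1)$, one can choose $c_0$, $\sigma$ and
\[
n\le C\eps^{-m}V^{2/3}
\]
so that the following hold.
\begin{enumerate}
\item[(a)] The basic test has level $\alpha$ on $\mathcal P(V,\Lambda)$, and the full test has level $\alpha$ on $\mathcal U(V,\Lambda)$.
\item[(b)] If the full test accepts a Borel probability measure $P$ with probability greater than $\alpha$, then there is an $\eps$-regular Borel set $G$ with $P(G)\ge1-\eta$ that lies within distance $\eps$ of a manifold in $\mathcal M(C_*V,1/C_*)$.
\item[(c)] The same holds for the basic test, with $P(G)\ge1-\eta$ replaced by $P(\Theta\setminus G)\le\eta$, where
\[
\Theta=\{x:P(B_\rho(x))\ge\rho^d/(\Lambda V)\text{ for all }\rho\le1\}.
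\]
\end{enumerate}
\end{theorem}

\begin{remark}
By (c), a Lipschitz density can be allowed under the null hypothesis whenever the alternatives satisfy a lower bound on the mass of balls. Part (b) assumes nothing about $P$.
\end{remark}

\subsection{Optimality}
We say that $n$ samples \emph{separate} two classes if some test has both error probabilities at most $\alpha$, uniformly over the classes.

\begin{theorem}\label{thm:lower}
Let $\alpha<1/2$, $\eps\le1$ and $C_*\ge1$. The following hold for all $V\ge V_0$, where $c,V_0>0$ depend only on $d$ and $\alpha$, and in (c) also on $l$.
\begin{enumerate}
\item[(a)] For $\eta\le1/2$, separating $\mathcal U(V,2)$ from $\mathcal A(V,\eps,\eta,C_*)$ takes at least $cV^{2/3}$ samples.
\item[(b)] Let $N\ge d+3$. There are $\eps_0,\eta_0>0$, depending only on $d$, such that it takes at least $cV^{2/3}$ samples to separate $\mathcal U(V,2)$ from the following class: the uniform distributions on finite unions of round $d$-spheres, of total volume in $[V/2,V]$, under which every $\eps_0$-regular Borel set has probability less than $1-\eta_0$.
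\item[(c)] For each integer $l\ge2$ there is $\eta_l>0$ such that separating $\mathcal P(V,2)$ from $\mathcal A(V,\eps,\eta_l,C_*)$ takes at least $cV^{l/(l+1)}$ samples.
\end{enumerate}
\end{theorem}

The alternatives in (b) belong to the model of \cite{AA}. Their density is uniform, so the obstruction there is purely geometric. Part (c) shows that the restriction to $\Theta$ in Theorem \ref{thm:test}(c) cannot be removed. Theorems \ref{thm:test} and \ref{thm:lower}(a) together give the main result.

\begin{corollary}\label{cor:main}
Let $\Lambda\ge2$, and let the other parameters be as in Theorem \ref{thm:test}. For all $N>d$ and $V\ge V_0$, the least number $n^*$ of samples that separates $\mathcal U(V,\Lambda)$ from $\mathcal A(V,\eps,\eta,C_*)$ satisfies
\[
cV^{2/3}\le n^*\le C\eps^{-m}V^{2/3}.
\]
\end{corollary}

\subsection{Manifolds with noise}\label{sec:noise}
Suppose, as in \cite{AA}, that we only observe $X_i+\xi_i$, with independent noise $\xi_i\sim\mathcal N(0,\varsigma^2I)$. We assume that $\varsigma$ is known. It may exceed the reach.

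\begin{theorem}\label{thm:noise}
There are tests based on $C(d,\Lambda,\eta,\alpha,\eps,N,\varsigma)V^{2/3}$ noisy samples for which (a)--(c) of Theorem \ref{thm:test} hold, with $P$ the law of the unobserved $X_i$.
\end{theorem}

Adding noise cannot help a test, so the exponent is again optimal.

\section{Final remarks}
We have shown that the statistic of \cite{AA}, squared and averaged over the sample, is the core of a test of the manifold hypothesis whose dependence on the volume is optimal. The test needs no list of singularity types and never estimates a tangent plane.

The result is sharp in $V$ only. The exponent $m$ and the constants given by the proof are far too large for practical use, and we report no experiments. The optimal joint dependence on $V$ and $\eps$ is not determined here. The manifold in Theorem \ref{thm:curv} is built from many small components and says nothing about the topology of the data. It would also be interesting to know how the constant in Theorem \ref{thm:noise} must depend on $N$.

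\appendix

\section{Proof of Theorem \ref{thm:flat}}
In this appendix constants depend only on $d$. For dyadic $\rho\in[s,\rho_0]$, the definitions give
\begin{equation}\label{eq:basic}
\begin{gathered}
c\,\mu(B_{\rho/2}(x))\le\rho^dD_\rho(x)\le C\mu(B_\rho(x)),\qquad D_\rho\le2\sqrt W,\\
\max\big(|\ell_\rho|,|\dot D_\rho|,|D_\rho-D_s|\big)\le\rho^{3/4}\sqrt W .
\end{gathered}
\end{equation}
In particular we always have $e\le C(D_s+D_r)\le C(D_s+r^{3/4}\sqrt W)$. Put
\[
E_x=\{y\in B_r(x):W(y)\ge\gamma^{-4}D_s(x)^2\}.
\]

\subsection{Exceptional points}
If $x\in E_x$, then $D_s(x)\le\gamma^2\sqrt{W(x)}$, and so $e(x)^2\le C\gamma^4W(x)$.

Next let $I$ be the set of $x$ such that $x\notin E_x$ and $\mu(E_x)>\gamma r^dD_s(x)$. On $I$ we have $e\le CD_s$. Since $y\in E_x$ implies $D_s(x)\le\gamma^2\sqrt{W(y)}$, Fubini's theorem and \eqref{eq:basic} give
\[
\int_ID_s^2\dd\mu\le\frac1{\gamma r^d}\int D_s(x)\mu(E_x)\dd\mu(x)
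\le\frac{\gamma}{r^d}\int\sqrt{W(y)}\,\mu(B_r(y))\dd\mu(y)\le C\gamma\int W\dd\mu .
\]

It remains to prove that $e(x)\le C\gamma^{1/2}D_s(x)$ at all other points. There $D_s(x)>0$. Both $e$ and $\sqrt W$ are homogeneous of degree one in $\mu$, so we may assume that $x=0$ and $D_s(0)=1$. Let $Y=B_r(0)\setminus E_0$. Then $0\in Y$ and $\mu(E_0)\le\gamma r^d$. By \eqref{eq:basic},
\begin{equation}\label{eq:good}
|\ell_\rho(y)|+|\dot D_\rho(y)|+|D_\rho(y)-D_s(y)|\le C\gamma^4\qquad\text{for }y\in Y\text{ and dyadic }\rho\in[s,4R].
\end{equation}

\subsection{The set $Y$ is close to a plane}
Since $D_{4R}(0)\le2$, we have $\mu(B_{2R}(0))\le CR^d$. Hence $|\nabla D_R|\le C/R$ and $\|\nabla^2\ell_R\|\le C/R^2$ on $B_R(0)$. Differentiating under the integral,
\[
R\nabla\ell_R(0)=D_R(0)\,\mathrm{Id}-Q,\qquad Q=-2R^{-d}\int\kappa'\Big(\frac{|y|^2}{R^2}\Big)\frac{yy^{\mathsf T}}{R^2}\dd\mu(y).
\]
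The matrix $Q$ is positive semidefinite, and
\[
\tr Q=dD_R(0)+\dot D_R(0)\le d+C\gamma^4.
\]
Let $T$ be spanned by eigenvectors for its $d$ largest eigenvalues. The other eigenvalues are at most $(d+C\gamma^4)/(d+1)$, so $D_R(0)\,\mathrm{Id}-Q\ge1/(2d+2)$ on the invariant subspace $T^\perp$. For $y\in Y$, Taylor's formula and \eqref{eq:good} now give
\begin{equation}\label{eq:near}
\frac{\dist(y,T)}{2d+2}\le R|\ell_R(y)-\ell_R(0)|+\frac{Cr^2}R\le C\gamma^{12}=C\gamma s .
\end{equation}
Moreover $D_R(y)\le D_R(0)+Cr/R$. By \eqref{eq:good}, therefore,
\begin{equation}\label{eq:deg}
D_s(y),\,D_{4s}(y)\le1+C\gamma^2\qquad\text{for }y\in Y.
\end{equation}

\subsection{The projected measure is almost uniform}
Identify $T$ with $\R^d$, and let $\nu$ be the image of $r^{-d}\mu|_Y$ under $y\mapsto\pi_Ty/r$. Its mass is at most $C$. Since $\kappa$ is nonincreasing,
\[
a:=\int k\dd\nu\ge D_r(0)-C\gamma\ge1-C\gamma .
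\]
Write $k_\gamma=\gamma^{-d}k(\cdot/\gamma)$ and similarly $\varphi_\gamma$, and recall that $s=\gamma r$. By \eqref{eq:near}, projecting onto $T$ changes squared distances within $Y$ by at most $C\gamma^2s^2$. So for $y\in Y$, by \eqref{eq:deg},
\[
(k_\gamma*\nu)(\pi_Ty/r)\le D_s(y)+C\gamma^2s^{-d}\mu(B_{2s}(y))\le1+C\gamma^2 .
\]
Let $g=\varphi_\gamma*\nu$. Since $k$ is Lipschitz and $\varphi_\gamma*\varphi_\gamma=k_\gamma$,
\[
\int_Tkg^2\le\int(k+C\gamma)(k_\gamma*\nu)\dd\nu\le a+C\gamma,\qquad\int_Tkg\ge a-C\gamma .
\]As $\int_Tk=1$, this yields
\[
\int_Tk\,(g-1)^2\le1-a+C\gamma\le C\gamma .
\]
Let $F$ be as in \eqref{eq:e}. Since $k\ge c$ on $B_{1/2}(0)$, we get $|\int_TF\,(g-1)|\le C\gamma^{1/2}$. Replacing $g$ by $\nu$, undoing the projection, and restoring $E_0$ each change the integral of $F$ by at most $C\gamma$. Hence $e(0)\le C\gamma^{1/2}$. \qed

\section{Proof of Lemma \ref{lem:abel} and Theorem \ref{thm:curv}}
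\subsection{Proof of Lemma \ref{lem:abel}}
The Lipschitz bound involves at most $d+2$ derivatives of $\Psi_w$ on $[-1,1]$, and each costs a factor $C\sigma^{-2}$. Put $b=|\pi_Tw|$. Integrating first over $d-1$ directions of $T$ orthogonal to $\pi_Tw$ shows that $\int_TF_w$ is a constant multiple of $\int_{-1}^1(1-u^2)^d\psi_w(bu)\dd u$. By the formula for the Beta function,
\[
\int_{-1}^1(1-u^2)^du^{2j}\dd u=\frac{2^{d+1}d!}{\prod_{i=0}^d(2j+2i+1)} .
\]
So the former integral equals $2^{d+1}d!\,\Psi_w(b)$ when $\Psi_w$ is replaced by an even polynomial. By approximation in $C^{d+1}$ the same is true for $\Psi_w$ itself. Finally, $|w|^2-b^2=\dist(w,T)^2$. \qed

\subsection{Proof of Theorem \ref{thm:curv}}
Constants now depend on $d,M,\eta$, and $\sigma_0$ is chosen last. Let $T_x$ be a minimizer in \eqref{eq:e}, and write $\pi_x=\pi_{T_x}$ and $\pi_x^\perp=\mathrm{Id}-\pi_x$.

\smallskip\noindent\emph{Step 1: a regular set.} Define
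\[
h(x)=\int K_{\rho_0}(x,z)\,H\Big(\frac{\dist(z-x,T_x)^2-|z-x|^4/4}{\sigma^2}\Big)\dd\mu(z).
\]
By Lemma \ref{lem:abel} and \eqref{eq:e},
\[
0\le D_sh\le\bar J:=J+C\sigma^{-2d-4}eD_{\rho_0}.
\]
The function $\bar J$ is continuous. By Theorem \ref{thm:flat} and the Cauchy--Schwarz inequality,
\[
\int\bar J\dd P\le3\sigma^{d+1}+C\sigma^{-2d-4}\gamma^{1/2}\le4\sigma^{d+1}.
\]
Let
\[
G_0=\{D_s\ge1/M,\ W\le8M/\eta,\ \bar J\le\sigma^{d+1/2}\}.
\]
Markov's inequality gives $P(\{D_s\ge1/M\}\setminus G_0)\le\eta/4$. By \eqref{eq:basic}, on $G_0$ we have $D_\rho\le C$ for all dyadic $\rho\in[s,\rho_0]$, and $D_\rho\ge1/(2M)$ for those below a small constant. Thus
\begin{equation}\label{eq:ahlfors}
c\rho^d\le\mu(B_\rho(x))\le C\rho^d\qquad\text{for }x\in G_0,\ s\le\rho\le\rho_0/2 .
\end{equation}
We claim that
\begin{equation}\label{eq:fed}
\dist(z-x,T_x)\le\tfrac12|z-x|^2+3\sigma\qquad\text{for }x,z\in G_0,\ |x-z|\le\rho_0/4 .
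\end{equation}
If this fails, every $z'\in B_\sigma(z)$ satisfies $\dist(z'-x,T_x)\ge\frac12|z'-x|^2+\sigma$ and $K_{\rho_0}(x,z')\ge c$. Then $h(x)\ge c\sigma^d$ by \eqref{eq:ahlfors}, which contradicts $h(x)\le M\sigma^{d+1/2}$. So $G_0$ and all its subsets are $3\sigma$-regular.

\smallskip\noindent\emph{Step 2: the planes vary slowly.} Let $G_1$ be the set of $x\in G_0$ such that $\mu(G_0\cap B_\rho(x))\ge c_1\rho^d$ for all $\rho\in[\sqrt\sigma,\rho_0/2]$. By the $5r$-covering lemma, $G_0\setminus G_1$ is covered by balls $B_{r_i}(x_i)$ that violate this inequality and for which the balls $B_{r_i/5}(x_i)$ are disjoint. By \eqref{eq:ahlfors},
\[
\mu(G_0\setminus G_1)\le c_1\sum_ir_i^d\le Cc_1V .
\]
We fix $c_1$ so that $P(G_0\setminus G_1)\le\eta/4$.

We next find constants $\beta,\rho_1>0$ such that for $x\in G_1$, $\rho\in[\sqrt\sigma,\rho_1]$ and $v\in T_x$,
\begin{equation}\label{eq:fat}
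\sup_{y\in G_0\cap B_\rho(x)}|v\cdot(y-x)|\ge\beta\rho|v| .
\end{equation}
Take $\rho_1=\min(\beta/4,\rho_0/16)$. If \eqref{eq:fat} fails, then by \eqref{eq:fed} the set $G_0\cap B_\rho(x)$ lies within $2\beta\rho$ of a $(d-1)$-dimensional disc of radius $\rho$. It is then covered by $C\beta^{1-d}$ balls of radius $7\beta\rho$ centered in $G_0$, and by \eqref{eq:ahlfors} its mass is at most $C\beta\rho^d$. For small $\beta$ this contradicts $x\in G_1$.

Now let $x,z\in G_1$, with $\rho=|x-z|+\sqrt\sigma\le\rho_1$. For $y\in G_0\cap B_\rho(x)$, \eqref{eq:fed} gives
\[
|\pi_z^\perp\pi_x(y-x)|\le|\pi_z^\perp(y-z)|+|\pi_z^\perp(x-z)|+|\pi_x^\perp(y-x)|\le C\rho^2 .
\]
Applying \eqref{eq:fat} to $v=\pi_x\pi_z^\perp\omega$ for all unit vectors $\omega$, and using that the two planes have equal dimension, we obtain
\begin{equation}\label{eq:tilt}
\|\pi_x-\pi_z\|=\|\pi_x\pi_z^\perp\|\le C(|x-z|+\sqrt\sigma).
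\end{equation}

\smallskip\noindent\emph{Step 3: local graphs.} Let $\rho_2$ be a small constant, and let $\{x_j\}$ be a maximal $\rho_2$-separated subset of $G_1$. By \eqref{eq:ahlfors} it has at most $CV$ elements. Fix $j$, translate so that $x_j=0$, and put $T=T_{x_j}$. Let $Z$ be a maximal $\sqrt\sigma$-separated subset of $G_1\cap B_{2\rho_2}(0)$.

By \eqref{eq:tilt} we may assume that $\|\pi_z-\pi_T\|\le1/10$ for $z\in Z$. Then $z+T_z$ is the graph of an affine map $a_z:T\to T^\perp$ of slope at most $1$. For distinct $z,z'\in Z$, \eqref{eq:fed} gives $\dist(z'-z,T_z)\le4|z-z'|^2$. Hence $u=\pi_Tz$ and $u'=\pi_Tz'$ satisfy $|u-u'|\ge|z-z'|/2$. Together with \eqref{eq:tilt}, this shows that
\[
|a_z(u')-a_{z'}(u')|\le C|u-u'|^2,\qquad\|\nabla a_z-\nabla a_{z'}\|\le C|u-u'| .
\]
Let $g_j:T\to T^\perp$ be the extension given by (F3). Every $x\in G_1\cap B_{2\rho_2}(0)$ is within $\sqrt\sigma$ of some $z\in Z$, and so within $4\sigma$ of $z+T_z$. Therefore
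\begin{equation}\label{eq:graph}
|x-\pi_Tx-g_j(\pi_Tx)|\le C\sigma .
\end{equation}

\smallskip\noindent\emph{Step 4: a closed manifold.} By \eqref{eq:fed}, each point of $G_1$ is within $3\rho_2$ of at most $C(d)$ of the $x_j$. Let $\delta$ be a small constant. Averaging over $b\in[\rho_2,2\rho_2]$, we find a radius $b$ such that the shells $\{x:||x-x_j|-b|\le\delta\rho_2\}$ together meet $G_1$ in a set of probability at most $C(d)\delta$. Delete them from $G_1$, and assign each remaining point to the first ball $B_b(x_j)$ that contains it. The resulting classes $G^j$ are at distance at least $2\delta\rho_2$ from each other.

Return to the coordinates of Step 3, and tile $T$ by cubes of a small constant side $t$. Delete from $G^j$ the points whose projection is within $\delta t$ of the boundary of a cube. For a suitable shift of the tiling, they have probability at most $2d\delta P(G^j)$. Let $G$ be what remains of all classes, with $\delta$ fixed so that $P(G_1\setminus G)\le\eta/2$. If $G$ is empty there is nothing more to prove.

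Fix a smooth closed hypersurface $\Sigma\subset[\delta/2,1-\delta/2]^d\times[0,1]$ that contains $[\delta,1-\delta]^d\times\{0\}$, for instance a box with rounded edges. Choose a unit vector $\omega\perp T$. Over each cube that meets $\pi_T(G\cap G^j)$, place a copy of $t\Sigma$ in $T\oplus\R\omega$. Let $\Omega_j$ be the image of the union of these copies under $x\mapsto x+g_j(\pi_Tx)$. This map and its inverse have bounded first and second derivatives. So $\Omega_j$ has volume at most $C$ and, by (F1), reach at least $c$.

By \eqref{eq:graph}, $G\cap G^j$ lies within $C\sigma$ of $\Omega_j$. Conversely, $\Omega_j$ lies within $C(t+\sigma)$ of $G^j$, and this is at most $\delta\rho_2/2$ for small $t$ and $\sigma$. Hence the $\Omega_j$ are $\delta\rho_2$-separated. By (F1), their union has reach at least $c$, and its volume is at most $CV$. \qed

\section{Proof of Theorems \ref{thm:conc}, \ref{thm:test} and \ref{thm:noise}}
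\subsection{Proof of Theorem \ref{thm:conc}}
Let
\begin{gather*}
b=\sup_xP(\overline{B_{2\rho_0}(x)}),\qquad q_2=\mathbb P(|X_1-X_2|\le\rho_0),\\
q_3=\mathbb P(\diam\{X_1,X_2,X_3\}\le2\rho_0).
\end{gather*}
Consider two $j$-tuples that share $i\ge1$ indices. If $\phi$ is nonzero on both, then each of the $j-i$ new points of the second is within $2\rho_0$ of a shared point. So the covariance of the two terms is at most $\|\phi\|_\infty^2q_jb^{j-i}$, and
\begin{equation}\label{eq:var}
\Var(V^{1-j}\widehat S)\le C\|\phi\|_\infty^2\,q_j\sum_{i=1}^jn^{-i}b^{j-i}.
\end{equation}
The theorem follows once we show that
\begin{equation}\label{eq:bq}
b\le CV^{-2/3},\qquad q_3\le CV^{-2},\qquad q_2\le CV^{-1}.
\end{equation}
This is trivial if $n_0<3$, since $V$ is then bounded. Otherwise, suppose that a closed ball of radius $2\rho_0$ has probability $\lambda/n_0$ with $\lambda\ge6$. By Chebyshev's inequality it contains fewer than three of the first $n_0$ samples with probability at most $4/\lambda$. Thus $b\le6/(\alpha n_0)$.

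Next let $U$ be the fraction of triples among these samples that have diameter at most $2\rho_0$. The argument for \eqref{eq:var} applies to $U$ and gives $\Var U\le Cq_3n_0^{-3}$. Therefore
\[
\alpha\le\mathbb P(U=0)\le\frac{\Var U}{q_3^2}\le\frac C{n_0^3q_3}.
\]
Finally, $q_2^2\le q_3$ by the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Theorem \ref{thm:test}}
First let $P\in\mathcal P(V,\Lambda)$, with manifold $\Omega$ and density $p/V$. Let $x\in\Omega$ and $\rho\le\rho_0$, and let $F$ be Lipschitz and vanish outside $B_1(0)$. In the chart (F2) we have $|g(u)|\le C|u|^2$, the volume element is $1+O(|u|^2)$, and $p=p(x)+O(\Lambda|u|)$. Hence
\begin{equation}\label{eq:chart}
\Big|\rho^{-d}\int F\Big(\frac{y-x}\rho\Big)\dd\mu(y)-p(x)\int_{T_x\Omega}F\Big|\le C(d)\Lambda\rho\Lip(F).
\end{equation}
The functions $F$ that define $D_\rho$, $v\cdot\ell_\rho$ and $\dot D_\rho$ have integrals $1$, $0$ and $0$ over every $d$-dimensional subspace. So $D_\rho-p$, $\ell_\rho$ and $\dot D_\rho$ are $O(\Lambda\rho)$ on $\Omega$, and the sum in \eqref{eq:W} is at most $C\Lambda^2\sum\rho^{1/2}$. By (F1) and Lemma \ref{lem:abel}, $\int_{T_x\Omega}F_{z-x}=0$ for $z\in\Omega$. Thus \eqref{eq:chart} also gives $|J|\le C\Lambda^2r\sigma^{-2d-4}$ on $\Omega$. For $\sigma$ small in terms of $d$ and $\Lambda$, we conclude that
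\begin{equation}\label{eq:null}
S_1\le C_1\Lambda^2,\qquad S_2\le\sigma^{d+1},\qquad\int(D_s-p)^2\dd P\le\sigma/2 .
\end{equation}
By (F2), (T1) has probability at most $Cn_0^3\Lambda^2/V^2$. We choose $c_0$ so that this is at most $\alpha/2$.

Choose $M=M(d,\Lambda)\ge C_1\Lambda^2+2$ so large that $D_s\ge1/M$ on $\Theta$ for every $P$, which is possible by \eqref{eq:basic}. Take $C_*$ and $\sigma_0$ from Theorem \ref{thm:curv}, applied with $M$ and $\eta/2$. Let $\sigma$ be the largest dyadic number that is small enough for \eqref{eq:null} and satisfies
\[
\sigma\le\min\Big(\sigma_0,\ \frac\eps{C_*},\ \frac\eta{16},\ \frac1{6\Lambda}\Big).
\]
The local functions that define $S_1,\dots,S_4$ are bounded by $C\sigma^{-m'}$ for some $m'=m'(d)$. By Theorem \ref{thm:conc} and Chebyshev's inequality, we can choose $n\le C\eps^{-m}V^{2/3}$ with the following property. For every $P$ that avoids (T1) with probability at least $\alpha$, the event
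\[
\mathcal E=\{|\widehat S_i-S_i|\le\sigma^{d+1}\text{ for }i=1,\dots,4\}
\]
has probability at least $1-\alpha/2$. On $\mathcal E$, the left side of (T4) differs from $\int(D_s-q)^2\dd P$ by at most $3\Lambda\sigma^{d+1}\le\sigma/2$. Now (a) follows from \eqref{eq:null}, since $p$ is a constant in $[1,\Lambda]$ for $P\in\mathcal U(V,\Lambda)$.

Suppose that an arbitrary $P$ is accepted with probability greater than $\alpha$. Then acceptance and $\mathcal E$ occur together with positive probability. Hence $S_1\le M$ and $S_2\le3\sigma^{d+1}$, and Theorem \ref{thm:curv} gives (c). For the full test we also get $\int(D_s-q)^2\dd P\le2\sigma$ for some $q\ge1$. Then $P(D_s<1/2)\le8\sigma\le\eta/2$, which gives (b). \qed

\subsection{Proof of Theorem \ref{thm:noise}}
Constants may now depend on everything except $V$ and $P$. Let $\widetilde P$ be the law of $X+\xi$, and let $\Gamma(P)=\sum_IP(I)^3$, summed over the unit cubes $I$ of a grid in $\R^N$. For each fixed $\rho$, covering and H\"older's inequality give
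\begin{equation}\label{eq:cubes}
\begin{gathered}
P^{\otimes3}(\diam\le\rho)\asymp\Gamma(P),\qquad P^{\otimes2}(\diam\le\rho)\le C\Gamma(P)^{1/2},\\
\sup_xP(B_\rho(x))\le C\Gamma(P)^{1/3}.
\end{gathered}
\end{equation}
Also $\Gamma(\widetilde P)\asymp\Gamma(P)$, by Young's inequality and the bound $\widetilde P(I)\ge cP(I)$. We apply (T1) to the noisy sample, with $c_0$ decreased so that its probability on $\mathcal P(V,\Lambda)$ is still at most $\alpha/2$. If it is avoided with probability at least $\alpha$, then \eqref{eq:bq} gives $\Gamma(P)+\Gamma(\widetilde P)\le CV^{-2}$.

Write the local function behind $S_i$ as a continuous, compactly supported function $\phi$ of the differences $(x_2-x_1,\dots,x_j-x_1)$. Let $\|\phi\|_*$ be the sum of the suprema of $|\phi|$ over the unit cubes of $\R^{(j-1)N}$. For every function with finite norm, H\"older's inequality gives
\[
V^{j-1}\E|\phi(X_2-X_1,\dots,X_j-X_1)|\le CV^{j-1}\Gamma(P)^{(j-1)/2}\|\phi\|_*\le C\|\phi\|_* .
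\]
The differences of the noise variables have a nondegenerate Gaussian density $g$. For every $\delta>0$ there is a continuous, compactly supported $\widetilde\phi$ with $\|\widetilde\phi*g-\phi\|_*\le\delta$. To find it, approximate $\phi$ by a Schwartz function with compactly supported Fourier transform, divide that transform by $\hat g$, and cut off the resulting Schwartz function far from the origin.

We estimate $S_i$ by averaging $V^{j-1}\widetilde\phi$ over the noisy sample. The bias is at most $C\delta$, and we fix $\delta$ so that this is at most $\sigma^{d+1}/2$. By \eqref{eq:cubes} for $\widetilde P$ and the argument for \eqref{eq:var}, the variance is at most $CV^{2/3}/n$. So $\mathcal E$ again has probability at least $1-\alpha/2$ with $n\le CV^{2/3}$. The rest of the proof of Theorem \ref{thm:test} is unchanged. \qed

\section{Proof of Theorem \ref{thm:lower}}
\subsection{Random unions of clusters}
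For $i=0,1$, let $\Pi_i$ be a $\sigma$-finite measure on the set of measures $\nu$ on $B_2(0)$ whose mass $|\nu|$ is at most a fixed constant. Let $w_i\ge0$, and assume that
\[
w_i+\int|\nu|\dd\Pi_i=\tfrac34 .
\]
Let $U_L$ be the uniform distribution on $[0,L]^N$. Take a Poisson process $\{(\nu_h,a_h)\}$ with intensity $V\Pi_i\otimes U_L$, and define
\[
\mu_i=w_iVU_L+\sum_h\nu_h(\cdot-a_h),\qquad P_i=\mu_i/|\mu_i| .
\]
The total mass has mean $3V/4$ and variance $O(V)$. Below, $o(1)$ and ``with high probability'' refer to $V\to\infty$, with $L$ taken large in terms of $V$ and all other parameters.

\begin{lemma}\label{lem:cluster}
Suppose that for $2\le j\le l$, the image of $\int\nu^{\otimes j}\dd\Pi_i$ under the difference map $y\mapsto(y_2-y_1,\dots,y_j-y_1)$ does not depend on $i$. Let $n=\lceil cV^{l/(l+1)}\rceil$. Then the two laws of $n$ samples from the random measure $P_i$, $i=0,1$, are at total variation distance at most $Cc^{l+1}+o(1)$.
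\end{lemma}

\begin{proof}
Let $\lambda=4n/V$. Given $\mu_i$, a Poisson process with intensity $\lambda\mu_i$ has at least $n$ points with high probability, and $n$ of them chosen at random form a sample from $P_i$. So it is enough to compare these processes.

Group their points by cluster, treating those from $w_iVU_L$ as singletons, and order each group at random. The nonempty groups form a Poisson process on $\bigsqcup_j(\R^N)^j$. Describe a group by its first point and its differences. Up to an error in total variation that vanishes as $L\to\infty$, the intensity of groups of size $j$ is the product of $U_L$ and the image under the difference map of
\[
V\int e^{-\lambda|\nu|}\frac{\lambda^j}{j!}\,\nu^{\otimes j}\dd\Pi_i ,
\]
with an additional mass $\lambda w_iV$ when $j=1$. Expand in powers of $\lambda$ up to order $l$. The remainders, summed over $j$, have total variation at most $CV\lambda^{l+1}$. The linear term is $3\lambda V/4$ for both values of $i$. Since $|\nu|^{h}\nu^{\otimes j}$ is a marginal of $\nu^{\otimes(j+h)}$, the terms of orders $2,\dots,l$ also agree. The distance between two Poisson processes is at most the total variation of the difference of their intensities, and $V\lambda^{l+1}\le Cc^{l+1}$.
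\end{proof}

Suppose that $P_0$ and $P_1$ lie in the two classes to be separated, with high probability. Then the two worst-case errors of any test sum to at least $1-Cc^{l+1}-o(1)$. This exceeds $2\alpha$ for small $c$ and large $V$.

In each construction below, $\Pi_0$ is finite, $w_0=0$, and the clusters of $\mu_0$ are spheres of radius at least $1$. For large $L$ they are at mutual distance at least $2$ with high probability, so their union has reach at least $1$. We specify $(\Pi_i,w_i)$ up to a common normalizing factor, and write $\nu_u$ for the surface measure on a centered $d$-sphere of radius $\sqrt u$.

\subsection{Proof of (a)}
Take $\Pi_0=\delta_{\nu_1}$, $\Pi_1=\frac1{16}\delta_{4\nu_1}$ and $w_1=\frac34|\nu_1|$. The masses and the second moment measures agree, so Lemma \ref{lem:cluster} applies with $l=2$. With high probability $P_0\in\mathcal U(V,2)$ and $P_1\ge\frac23U_L$. By (F2), every manifold in $\mathcal M(C_*V,1/C_*)$ is covered by a number of unit balls that does not depend on $L$. The $U_L$-measure of its $1$-neighborhood therefore tends to zero uniformly as $L\to\infty$. Hence $P_1\in\mathcal A(V,\eps,\eta,C_*)$.

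\subsection{Proof of (b)}
We rotate each cluster uniformly at random, so that for $l=2$ only the distributions of distances have to be matched. Put $a=d/2$ and $x=|y-y'|^2/4$. For independent uniform points $y,y'$ on a $D$-sphere of radius $\sqrt u$, the ratio $x/u$ has the $\mathrm{Beta}(D/2,D/2)$ distribution. Under $\nu_u\otimes\nu_u$ the variable $x$ therefore has density
\[
A_u(x)=u\,x^{a-1}(u-x)^{a-1}\mathbf 1_{\{x<u\}},
\]
up to a factor that depends only on $d$. Let $u_0=1+1/a$. Direct integration gives, for $0\le x\le u_0$,
\begin{equation}\label{eq:identity}
x(u_0-x)^a=a(a+1)\int_x^{u_0}(u-1)(u-x)^{a-1}\dd u .
\end{equation}

Call a \emph{cross} the sum of the surface measures on two independent, uniformly random great $d$-spheres of a $(d+2)$-sphere of radius $\sqrt{u_0}$. Two points on different members of a cross are independent and uniform on the $(d+2)$-sphere, so for them $x$ has density proportional to $x^a(u_0-x)^a$. By \eqref{eq:identity}, the expected density of $x$ for a cross is
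\[
2A_{u_0}+\beta\int_0^{u_0}\frac{u-1}uA_u\dd u
\]
for some $\beta=\beta(d)>0$. We now move the negative part of this integral to the other side:
\begin{itemize}
\item $\Pi_0$ gives weight $2$ to $\nu_{u_0}$, and weight $\beta\frac{u-1}u\dd u$ to $\nu_u$ for $1<u<u_0$;
\item $\Pi_1$ gives weight $1$ to the random cross, and weight $\beta\frac{1-u}u\dd u$ to $\nu_u$ for $0<u<1$.
\end{itemize}
Let $w_1=0$. The distributions of distances agree by construction. The masses agree by \eqref{eq:identity} at $x=0$, because $|\nu_u|$ is proportional to $u^a$. So Lemma \ref{lem:cluster} applies with $l=2$. To make $\mu_1$ a finite union, we delete all spheres below a radius so small that their expected total mass is at most $1/V$. This changes the law of the sample by $o(1)$. With high probability, $P_0\in\mathcal U(V,2)$ and $P_1$ is uniform on a finite union of spheres of total volume in $[V/2,V]$.

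Let $\varrho\le\rho_0/16$ be a small constant, put $\eps_0=\varrho^2$, and let $G$ be $\eps_0$-regular. Suppose that $G$ meets, at a point $z$, a sphere whose radius lies in $[\varrho,2\varrho]$. The $(d+1)$-dimensional space of directions of this sphere contains a unit vector $\omega\perp T_z$. The part of $G$ on the sphere lies in the slab $|\omega\cdot(y-z)|\le9\varrho^2$, which contains at most half of the sphere if $\varrho=\varrho(d)$ is small. With high probability, such spheres carry a fraction at least $c(d)>0$ of $P_1$. Hence $P_1(G)<1-\eta_0$ with $\eta_0=c(d)/3$.

\subsection{Proof of (c)}
Choose distinct $q_1,\dots,q_l\in[1,5/4]$, and solve the Vandermonde system
\[
\sum_hb_hq_h=1,\qquad\sum_hb_hq_h^j=0\quad(2\le j\le l).
\]
Take $\Pi_0=\sum_hb_h^+\delta_{q_h\nu_1}$, $\Pi_1=\sum_hb_h^-\delta_{q_h\nu_1}$ and $w_1=|\nu_1|$. Then Lemma \ref{lem:cluster} applies. With high probability, $VP_0$ has a density that is constant on each sphere and at most $2$, so $P_0\in\mathcal P(V,2)$. Also with high probability, $P_1\ge2\eta_lU_L$ for a constant $\eta_l>0$. We conclude as in (a). \qed

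\end{document}
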